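# Event-triggered distributed optimization with constant delays: the optimal trade-off between delay margin and convergence rate for fixed-gain averaging protocols

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how much speed a fixed-gain distributed optimization protocol must give up in order to tolerate delay. There are $N$ agents with smooth strongly convex costs of condition number $\kappa$. They answer the broadcasts of a coordinator after constant, unknown and possibly different delays, and the coordinator sees only the average reply. Consider all linear time-invariant protocols that treat the agents alike, treat all directions alike, and converge for all delays up to $\bar\wp$. When every actual delay equals $\wp\le\bar\wp$, their best time constant is shown to be
$$\wp\sqrt{\kappa\,\min\{\bar\wp/\wp,\;N,\;\kappa\}}$$
up to absolute constants, provided that $N\ge2$, $\kappa\ge256$ and the dimension is at least two. The lower bound holds for any controller order and any message size. The upper bound is attained by an explicit event-triggered protocol, for nonquadratic costs as well, with a uniform positive inter-event time. In particular, for $N\le\kappa$, one tuning that uses no information on the delays converges for all constant delays with the accelerated factor $\sqrt{\kappa N}$.

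**Keywords:** multi-agent systems; distributed optimization; event-triggered; delay margin; acceleration; lower bounds

## 1. Introduction

In a distributed optimization problem (DOP), the members of a multi-agent system (MAS) minimize the sum of their private costs by exchanging messages. Continuous-time proportional-integral algorithms were combined with event-triggered communication in [1] and with delays in [2]. Tang, Zhu and Pu [3] treated both effects together on undirected graphs and gave matrix inequalities as a sufficient condition for asymptotic convergence. Behind such conditions lies a design question that the analysis of a single algorithm cannot answer. If the usual delay is $\wp$, but the system must remain stable up to a much larger delay $\bar\wp$, how fast can it be?

One line of research makes stability independent of the delays. In [4], constant delays were handled by a scattering transformation on each link. In [5], a server averages the delayed gradient steps of its workers. That method tolerates arbitrary delays, but its convergence time is proportional to the condition number $\kappa$. In [6], delay-free step sizes were obtained on general graphs, with an inexact limit. In [7], momentum was used without delay bounds, under additional structural assumptions on the cost.

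A second line retains Nesterov's factor $\sqrt\kappa$ by tuning the algorithm to the delay. For one known gradient delay $\tau$, the lower bound $\tau\sqrt\kappa$ was proved in [8]. The method of [9] is accelerated but depends quadratically on the delay bound. The recent method DREAM [10] attains the order $\tau\sqrt\kappa$ for large $\kappa$ without idling, using constant parameters computed from $\tau$. The benefit of not waiting for slow links was studied, without acceleration, in [11].

Limits valid for whole classes of linear controllers are known for the delay margin of unstable plants [12] and for the rate of undelayed optimization methods [13]. These results do not relate the delay margin of an optimization protocol to its rate.

This article finds that relation for *fixed-gain averaging protocols*. In such a protocol, all agents run the same linear time-invariant rule, which treats all directions alike, and a coordinator receives the average of their replies. Delays are constant, with mean $\tau_{\rm avg}$ and maximum $\tau_{\max}$. The contributions are as follows.

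(i) An event-triggered protocol is given whose gains use no information on the delays. For $N\le\kappa$, it converges under all constant delays with time constant $O((\wp+\tau_{\rm avg})\sqrt{\kappa N})$, where $\wp>0$ is a free design parameter. Compared with [5], it is accelerated. Compared with [10], the delays may be unknown and different, although the agents must return the point they were sent.

(ii) If a bound $\bar\wp\in[\wp,\kappa\wp]$ on the delays is known, a second tuning converges for all delays up to $\bar\wp$. Its time constant is $O(\sqrt{\kappa\wp\bar\wp})$ whenever $\tau_{\rm avg}\le\wp$. Thus a geometric mean replaces the worst-case delay.

(iii) For $N\ge2$, $\kappa\ge256$ and dimension at least two, no fixed-gain averaging protocol with the same margin beats these tunings at the uniform delay $\wp$ by more than a constant factor. In this class, an infinite margin therefore costs a factor of exact order $\sqrt{\min\{N,\kappa\}}$, and it rules out acceleration once $N\ge\kappa$.

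Several ingredients are borrowed. The averaging of returned iterates comes from [5], and the dynamic trigger is of the type introduced in [14]. The convergence proof uses exponentially weighted Zames–Falb multipliers and a homotopy argument [15–17]; weighted multipliers are also the main tool of [10]. The new step is to give each agent its own multiplier, matched to its unknown delay. The lower bound combines a complex form of the Rekasius substitution [18] with potential theory. A geometric mean of average and maximal delay has appeared before, for unaccelerated asynchronous gradient descent on one common cost [19].

Section 2 describes the network and the class of protocols. Section 3 contains the protocol and both bounds. Section 4 gives an example, and Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\mathrm i$ is the imaginary unit. The symbol $\operatorname{avg}_i$ stands for $\frac1N\sum_{i=1}^N$. The Laplace transform of a measure $\pi$ on $[0,\infty)$ is $\hat\pi(s)=\int e^{-sa}\,d\pi(a)$.

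## 2. Preliminaries

### 2.1. Communication network

The network consists of $N$ agents and a coordinator. The coordinator broadcasts to all agents and observes the average of their latest replies. A broadcast reaches agent $i$ after a time $\tau_i^\downarrow$, and the full round trip takes $\tau_i\ge\tau_i^\downarrow$.

This pattern can be realized on any connected undirected graph by passing broadcasts down a rooted spanning tree and passing sums up. In that case $\tau_i$ is the round-trip time along the tree. Unlike the protocol of [3], it requires one distinguished node.

### 2.2. Problem formulation

The DOP is
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x),\tag{2.1}$$
where $f_i$ is known only to agent $i$. The agents obey $\dot x_i=u_i$ and must be driven to the minimizer $x^*$.

**Assumption 1:** The delays $\tau_i\ge0$ are finite and constant. Their values are not known.

**Assumption 2:** Each $f_i$ is $\omega$-strongly convex and has an $\ell$-Lipschitz gradient, where $0<\omega\le\ell$ are known. Put $\kappa=\ell/\omega$ and $\mu=1/\kappa$.

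The class of competing protocols is specified only through its behavior on quadratic costs.

**Definition 1:** A *fixed-gain averaging protocol* is one which, for $f_i(x)=\frac12x^TH_ix-b_i^Tx$ and continuous communication, takes the form
$$
\begin{pmatrix}\dot\xi_0\\ y_0\\ x\end{pmatrix}=(P_0\otimes I_n)\begin{pmatrix}\xi_0\\ \operatorname{avg}_i y_i\end{pmatrix},\qquad
\begin{pmatrix}\dot\xi_i(t)\\ y_i(t)\end{pmatrix}=P(H_i)\begin{pmatrix}\xi_i(t)\\ y_0(t-\tau_i)\\ b_i\end{pmatrix}.\tag{2.2}
$$
Here $\xi_0,\xi_i$ are internal states, $y_0$ is the broadcast, $y_i$ is the reply, and $x$ is the estimate of $x^*$. If $H=\sum_\lambda\lambda\Pi_\lambda$ is the spectral decomposition, then $P(H)=\sum_\lambda P(\lambda)\otimes\Pi_\lambda$, where $\lambda\mapsto P(\lambda)$ is an arbitrary real matrix function. To exclude algebraic loops, either $y_0$ does not depend directly on the replies, or the replies do not depend directly on $y_0$.

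In (2.2), the clock of each agent has been shifted so that the whole round trip appears in one place. The dimensions and all gains may depend on $N,\omega,\ell,\wp$ and $\bar\wp$.

**Definition 2:** The following properties are required for all quadratic costs satisfying Assumption 2.

(i) Protocol (2.2) has *delay margin* $\bar\wp\in(0,\infty]$ if every solution has a limit whenever all $\tau_i\le\bar\wp$.

(ii) It has *rate $\rho>0$ at delay $\wp$* if, when all $\tau_i=\wp$, every solution is within $O(e^{-\rho t})$ of a limit, and $x(t)\to x^*$ for the solution starting from rest.

The *optimal time constant* $T^*$ is the infimum of $1/\rho$ over all protocols with both properties.

**Remark 1:** Since $P(\cdot)$ is arbitrary, the agents may use gradients, proximal maps or any fixed number of local steps. Integrators and conserved quantities are allowed. The choice $y_0=\operatorname{avg}_iy_i$ gives leaderless protocols on the complete graph. The class does not contain adaptive gains, separate processing of each link as in [4], or logic that waits for all replies.

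## 3. Main results

The protocol is presented and analyzed first, and then it is shown to be optimal in its class.

Let $\varphi_i(x)=\big(f_i(x)-\frac\omega2|x|^2\big)/\ell$, which is convex with a $1$-Lipschitz gradient. The coordinator has state $w=(x,v)\in\mathbb R^{2n}$ and broadcasts it at times $0=t_0<t_1<\cdots$. Write $\hat w(t)=(\hat x(t),\hat v(t))=w(t_j)$ for $t\in[t_j,t_{j+1})$. For $t<0$, $\hat w$ is an arbitrary bounded measurable history.

Each agent returns what it receives, together with $\nabla\varphi_i$ at the received point. The coordinator therefore knows
$$(\bar x,\bar v)(t)=\operatorname{avg}_i\hat w(t-\tau_i),\qquad G(t)=\operatorname{avg}_i\nabla\varphi_i(\hat x(t-\tau_i)).$$
For a design parameter $\wp>0$, the protocol is
$$
\begin{cases}
\wp\dot x=\bar x-x+\eta(v-x)-\alpha(G+\mu v),\\[2pt]
\wp\dot v=\varepsilon(\bar v-v)-\dfrac{\alpha}{\delta}(G+\mu v),\\[4pt]
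\wp u_i(t)=\hat x(t-\tau_i^\downarrow)-x_i(t),
\end{cases}
\qquad \eta=\sqrt{\frac{\alpha\mu}{k}},\quad\delta=k\eta .\tag{3.1}
$$
Two tunings are used.

- **Tuning I** (no delay bound): $\varepsilon=1$, $\alpha=1$, $k=\min\{N,\kappa\}$. Then $\delta=\sqrt{k/\kappa}\le1$.
- **Tuning II** (known bound $\bar\wp\in[\wp,\kappa\wp]$): $\varepsilon=0$, $\alpha=1/64$, $k=8\bar\wp/\wp$. Then $\delta\le1/2$.

The triggering times are defined by
$$t_{j+1}=\inf\{t>t_j:\ |w(t)-w(t_j)|^2\ge\vartheta(t)\},\qquad \wp\dot\vartheta=\sigma\wp^2|\dot w|^2-\vartheta,\quad\vartheta(0)>0.\tag{3.2}$$

**Remark 2:** The pair $(x,v)$ plays the role of the two sequences in Nesterov's method [20]. The terms $\bar x-x$ and $\bar v-v$ slow the coordinator down when replies are late. The parameter $k$ reduces the integral gain $\alpha/\delta$ and the coupling $\eta$ by the factor $\sqrt k$. The classical scaling is $k=1$.

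For the analysis, put
$$h=\wp+\tau_{\rm avg},\qquad \rho=\min\Big\{\frac{\eta}{8h},\ \frac1{4\tau_{\max}}\Big\}.\tag{3.3}$$
Let $L^2_\rho$ be the space of signals that vanish for $t<0$ and have finite norm $\|\cdot\|$ for the inner product $\langle p,q\rangle=\int e^{2\rho t}p(t)^Tq(t)\,dt$. The norm over $[0,t]$ is denoted by $\|\cdot\|_t$.

A function $K(s)$ acts on a signal by multiplying its Laplace transform on the line $\operatorname{Re}s=-\rho$. Thus $s$ is differentiation and $z_i=e^{-s\tau_i}$ is the delay of agent $i$. By Plancherel's theorem, norms and inner products can be computed on this line. In particular, $|\langle p,Kq\rangle|\le\|Kp\|\,\|q\|$.

The first lemma is a form of the Zames–Falb inequalities [15, 17].

**Lemma 1:** Let $\psi$ be convex with a $1$-Lipschitz gradient, $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $x,\dot x\in L^2_\rho$, $g=\nabla\psi(x)$ and $\Psi=\int e^{2\rho t}\psi(x)\,dt\ge0$. Then $\langle g,\dot x\rangle=-2\rho\Psi$. Moreover, for every positive measure $\pi$ of mass at most one with $\hat\pi(-2\rho)<\infty$,
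$$\langle g,(1-\hat\pi)x\rangle\ge(1-\hat\pi(-2\rho))\Psi+\tfrac12\|(1-\hat\pi)g\|^2.\tag{3.4}$$

**Proof:** The identity follows by integration by parts. For (3.4), recall from [20, Theorem 2.1.5] that
$$\nabla\psi(p)^T(p-q)\ge\psi(p)-\psi(q)+\tfrac12|\nabla\psi(p)-\nabla\psi(q)|^2 .$$
Take $p=x(t)$. Average over $q=x(t-a)$ with weight $d\pi(a)$, and over $q=0$ with the remaining weight. Apply Jensen's inequality to the last term, multiply by $e^{2\rho t}$ and integrate. ∎

In the next lemma and in the proof of Theorem 1, time is scaled so that $\wp=1$. The letter $C$ denotes constants that depend only on $\kappa$, at most polynomially. Define
$$\Delta=s+\operatorname{avg}_i(1-z_i),\qquad U=\begin{cases}k\Delta&\text{in Tuning I},\\ ks&\text{in Tuning II}.\end{cases}$$
Since $e^u-1\le2u$ on $[0,1/2]$, (3.3) gives
$$\operatorname{Re}\Delta(s)\ge\Delta(-2\rho)\ge-4\rho h\ge-\eta/2,\qquad |z_i|\le2\qquad(\operatorname{Re}s\ge-2\rho).\tag{3.5}$$

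**Lemma 2:** Use Tuning I, or use Tuning II and assume $\tau_{\max}\le\bar\wp$. Let $\psi_1,\dots,\psi_N$ be as in Lemma 1. Let $w=(x,v)$ be the solution from rest of
$$
\begin{cases}(\Delta+\eta)x=\eta(1+U)v+d_1,\\ \eta(U+\delta)v+\alpha\operatorname{avg}_ig_i=d_2,\end{cases}\qquad g_i=\nabla\psi_i(z_ix),\tag{3.6}
$$
where $d=(d_1,d_2)$ is locally square integrable. Then $\|w\|_t+\|\dot w\|_t\le C\|d\|_t$ for all $t$.

**Proof:** In Steps 1 and 2, it is assumed that $d,w,\dot w\in L^2_\rho$, and the bound is proved for $t=\infty$. Step 3 removes this assumption.

*Step 1: Tuning I.* Define
$$R_i=\frac1{\delta+U+(1-\delta)z_i},\qquad W_i=(\delta+U)R_i=1-(1-\delta)z_iR_i .$$
The denominator of $R_i$ equals $\delta+k+ks-\sum_jp_jz_j$, where $p_j=k/N$ for $j\ne i$ and $p_i=k/N-(1-\delta)$. All $p_j$ are nonnegative, because either $k=N$ or $\delta=1$. By (3.5), the denominator is at least $\delta/2+(1-\delta)e^{2\rho\tau_i}$ at $s=-2\rho$. Hence the series
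$$R_i=\sum_{r\ge0}\frac{(\sum_jp_jz_j)^r}{(\delta+k+ks)^{r+1}}$$
converges for $\operatorname{Re}s\ge-2\rho$. It shows that $R_i$ is the transform of a positive measure and that $|R_i|\le2/\delta$ there. Furthermore, $(1-\delta)z_iR_i\le1$ at $s=-2\rho$. Lemma 1, applied to the signal $z_ix$, gives
$$\langle g_i,W_iz_ix\rangle\ge\tfrac12\|W_ig_i\|^2.\tag{3.7}$$

The multiplier has been chosen so that $z_i(1+U)R_i+(1-z_i)W_i=1$. Applying $z_iR_i/\eta$ to the first equation of (3.6) therefore yields
$$v=\delta^{-1}W_iz_ix+W_i(1-z_i)v-\eta^{-1}z_iR_id_1 .$$
Together with (3.7) and $\|g_i\|\le2\|x\|$, this implies
$$
\begin{aligned}
\langle g_i,v\rangle&\ge\frac{\|W_ig_i\|^2}{2\delta}-\|W_ig_i\|\,\|(1-z_i)v\|-C\|x\|\|d_1\|\\
&\ge-\frac\delta2\|(1-z_i)v\|^2-C\|x\|\|d_1\|.
\end{aligned}\tag{3.8}
$$
On the other hand, $\eta(U+\delta)=\delta(\Delta+\eta)$. Lemma 1 with $\psi=\frac12|\cdot|^2$ and (3.5) give
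$$\delta\langle(\Delta+\eta)v,v\rangle\ge\frac\delta2\operatorname{avg}_i\|(1-z_i)v\|^2+\frac{3\delta\eta}4\|v\|^2.\tag{3.9}$$
Take the inner product of the second equation of (3.6) with $v$. The delay terms of (3.8) and (3.9) cancel, which leaves
$$\tfrac34\delta\eta\|v\|^2\le\|d_2\|\|v\|+C\|x\|\|d_1\|.$$
Since $\eta(1+U)=\delta(\Delta+\eta)+\eta(1-\delta)$, (3.5) and (3.6) give $\|x\|\le3\|v\|+2\|d_1\|/\eta$. Thus $\|w\|\le C\|d\|$, and (3.6) then bounds $\|\dot w\|$.

*Step 2: Tuning II.* Put $\beta=k/h$, $\gamma_i=\tau_i/k\in[0,\frac18]$ and $c_i=\frac14-\gamma_i\in[\frac18,\frac14]$. The minimum in (3.3) is attained by its first entry, and
$$k\rho=\frac{\delta}{8h}\le\frac1{16},\qquad\eta\beta\le\frac12,\qquad\operatorname{avg}_i\gamma_i\le\frac1\beta,\qquad\operatorname{avg}_i\gamma_i^2\le\frac1{8\beta}.$$
Define
$$E=\frac{\beta\Delta}{1+\beta\Delta},\qquad W_i=(\eta+\Delta)(1-c_iE)=\eta+(1-c_i)\Delta+c_i(\beta^{-1}-\eta)E .$$
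By (3.5), $1+\beta\Delta(-2\rho)\ge3/4$. A geometric series as in Step 1 shows that $1-E=1/(1+\beta\Delta)$ is the transform of a probability measure and is finite at $-2\rho$. Also $W_i(-2\rho)\ge0$, since $E(-2\rho)\le0$. Applying Lemma 1 to each term of $W_i$ gives
$$\langle g_i,W_iz_ix\rangle\ge\tfrac12\|\sqrt Q\,g_i\|^2,\qquad Q=\tfrac34\operatorname{avg}_j|1-z_j|^2+\frac{|E|^2}{16\beta}.\tag{3.10}$$

Let $Z=(1+U)(1-E/4)$ and $r_i=(1-z_i)(1-c_iE)-\gamma_iE$. Since $z_i(1-c_iE)+r_i=1-E/4$, the first equation of (3.6) gives
$$Zv=\eta^{-1}W_iz_ix+(1+U)r_iv-\eta^{-1}z_i(1-c_iE)d_1.\tag{3.11}$$
It is claimed that, on $\operatorname{Re}s=-\rho$ and with $a=|U|$,
$$\operatorname{avg}_i|(1+U)r_i|^2\le40a^2Q,\qquad\operatorname{Re}\big[(\overline U+\delta)Z\big]\ge a^2/3.\tag{3.12}$$

On this line, $|z_i|\le e^{1/128}\le1.01$. Taylor's formula gives
$$|1-z_i|\le1.01\gamma_ia,\qquad|1-z_i-\gamma_iU|\le\gamma_ia^2/15 .$$
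Likewise $|\beta\Delta|\le1.01a$. The identity $\beta\Delta-U=\beta\operatorname{avg}_i(1-z_i-\gamma_iU)$ gives $|\beta\Delta-U|\le a^2/15$. Finally, $\operatorname{Re}\beta\Delta\ge-1.01k\rho\ge-0.07$, so that $|E|\le\min\{1,1.1a\}$.

If $a\ge1/2$, then $|1+U|\le3a$ and $|r_i|\le\frac54|1-z_i|+\gamma_i|E|$. The Minkowski and Cauchy–Schwarz inequalities give $\operatorname{avg}_i|r_i|^2\le(\frac{25}{12}+2)Q$. The first claim follows in this case.

If $a\le1/2$, then $|\beta\Delta|\ge29a/30$ and $|1+\beta\Delta|\le1.51$, so $|E|\ge a/2$. Hence
$$|U-E|\le|U-\beta\Delta|+|\beta\Delta||E|\le1.15\,a|E|.$$
Writing $r_i=(1-z_i-\gamma_iU)+\gamma_i(U-E)-c_iE(1-z_i)$ gives $|r_i|\le2\gamma_ia|E|$. Therefore $\operatorname{avg}_i|(1+U)r_i|^2\le9a^2|E|^2/(8\beta)\le18a^2Q$.

For the second claim, use $(\overline U+\delta)(1+U)=a^2+\delta+(\overline U+\delta U)$ and $\operatorname{Re}U\ge-\delta/8$. These give
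$$\operatorname{Re}\big[(\overline U+\delta)Z\big]\ge\tfrac34(a^2+\delta)-\tfrac3{16}\delta-\tfrac14(1.5a)(1.1a)\ge a^2/3 .$$
This proves (3.12).

By (3.10)–(3.12) and Young's inequality,
$$\operatorname{avg}_i\langle g_i,Zv\rangle\ge-20\eta\|Uv\|^2-C\|x\|\|d_1\|.$$
Take the inner product of the second equation of (3.6) with $Zv$. Since $\frac13-\frac{20}{64}=\frac1{48}$, it follows that
$$\frac\eta{48}\|Uv\|^2\le\|d_2\|\|Zv\|+C\|x\|\|d_1\|.$$
Now $|U|\ge k\rho=\delta/(8h)$ and $h\le1+\kappa$. Hence $\|v\|+\|Zv\|\le C\|Uv\|$ and $\|x\|\le C(\|Uv\|+\|d_1\|)$. The bound follows as in Step 1.

*Step 3: Homotopy.* Replace $\psi_i$ by $\lambda\psi_i$, with $\lambda\in[0,1]$. Steps 1 and 2 hold with one constant $C_0$ for all $\lambda$. Call $\lambda$ *good* if $d\in L^2_\rho$ always implies $w,\dot w\in L^2_\rho$. For a good $\lambda$, truncation of $d$ and causality give $\|w\|_t+\|\dot w\|_t\le C_0\|d\|_t$.

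The value $0$ is good, because $1/(U+\delta)$ and $1/(\Delta+\eta)$ are bounded and analytic on $\operatorname{Re}s\ge-\rho$. Suppose that $\lambda_0$ is good and $|\lambda-\lambda_0|\le1/(4C_0)$. Absorbing the term $(\lambda-\lambda_0)\alpha\operatorname{avg}_ig_i$ into $d_2$ gives
$$\|w\|_t+\|\dot w\|_t\le C_0\|d\|_t+\tfrac12\|x\|_t .$$
Hence $\lambda$ is good. After finitely many steps, $\lambda=1$ is good. ∎

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. Use protocol (3.1), (3.2) with Tuning I, or with Tuning II and $\tau_{\max}\le\bar\wp$. There is a constant $C_\kappa\ge1$, depending only on $\kappa$ and at most polynomially, such that the following holds for $0<\sigma\le1/C_\kappa$.

(i) $t_{j+1}-t_j\ge\sigma\wp/2$ for all $j$. In particular, there is no Zeno behavior.

(ii) With $h$ and $\rho$ as in (3.3), every agent satisfies
$$|x_i(t)-x^*|\le C_\kappa\sqrt{h/\wp}\;\mathcal R\,e^{-\rho t},$$
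where $\mathcal R=\sup_{t\le0}|\hat w(t)-(x^*,x^*)|+\sqrt{\vartheta(0)}+\max_i|x_i(0)-x^*|$. Explicitly,
$$
\frac1\rho=\begin{cases}\max\big\{8(\wp+\tau_{\rm avg})\sqrt{\kappa\min\{N,\kappa\}},\ 4\tau_{\max}\big\}&\text{in Tuning I},\\[4pt] 128\sqrt2\,(1+\tau_{\rm avg}/\wp)\sqrt{\kappa\wp\bar\wp}&\text{in Tuning II}.\end{cases}\tag{3.13}
$$
The state $w$ converges to $(x^*,x^*)$ at the same rate. Statement (ii) also holds under continuous communication, that is, for $\hat w=w$.

**Proof:** Let $\wp=1$. For $0\le t-t_j\le\sigma/2$, (3.2) and the Cauchy–Schwarz inequality give
$$\vartheta(t)>\sigma e^{-1/2}\int_{t_j}^t|\dot w|^2\ge(t-t_j)\int_{t_j}^t|\dot w|^2\ge|w(t)-w(t_j)|^2 .$$
This proves (i), so the solution exists for all time.

Let $e=\hat w-w$ for $t\ge0$ and $e=0$ for $t<0$. Then $|e|^2\le\vartheta$. Since $\rho\le1/8$, integration of (3.2) against $e^{2\rho t}$ gives
$$e^{2\rho t}\vartheta(t)+\tfrac34\|e\|_t^2\le\vartheta(0)+\sigma\|\dot w\|_t^2.\tag{3.14}$$

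Put $w^*=(x^*,x^*)$ and $\psi_i(p)=\varphi_i(x^*+p)-\varphi_i(x^*)-\nabla\varphi_i(x^*)^Tp$. Optimality of $x^*$ means that $\operatorname{avg}_i\nabla\varphi_i(x^*)+\mu x^*=0$. Therefore
$$G+\mu v=\operatorname{avg}_i\nabla\psi_i(\hat x(t-\tau_i)-x^*)+\mu(v-x^*).$$
Define $\tilde w(t)=w(t)-w^*-\max\{1-t,0\}(w(0)-w^*)$ for $t\ge0$, and $\tilde w=0$ for $t<0$. Since $\alpha\mu=\eta\delta$, (3.1) shows that $\tilde w$ solves (3.6) from rest, with
$$|d(t)|\le C\operatorname{avg}_i\big(\mathcal R\,\mathbf 1_{[0,1+\tau_i]}(t)+|e(t-\tau_i)|\big).$$
Lemma 2 and (3.14) now give
$$\|\tilde w\|_t+\|\dot{\tilde w}\|_t\le C\big(\sqrt h\,\mathcal R+\sqrt\sigma\,\|\dot{\tilde w}\|_t\big).$$
If $C\sqrt\sigma\le1/2$, the last term is absorbed. Under continuous communication it is absent.

Thus $e^{\rho t}\tilde w$ and its derivative have $L^2$ norms at most $C\sqrt h\,\mathcal R$, which bounds $e^{\rho t}|\tilde w(t)|$ by $C\sqrt h\,\mathcal R$. By (3.14), the same bound holds for $e^{\rho t}|\hat w(t)-w^*|$. The last line of (3.1) is a stable filter of rate $1>\rho$, so (ii) follows. ∎

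**Remark 3:** If $N\le\kappa$, the term $4\tau_{\max}$ in (3.13) is never active, because $\tau_{\max}\le N\tau_{\rm avg}$. The rate then depends on the delays only through their mean.

The lower bound rests on the next lemma. It shows that stability for real delays forces the characteristic polynomial to be nonzero at certain complex arguments.

**Lemma 3:** Let $0<\bar\tau<\infty$. Suppose that every solution of $\dot\xi(t)=A_0\xi(t)+\sum_iA_i\xi(t-\tau_i)$ has a limit whenever all $\tau_i\in[0,\bar\tau]$. Put
$$\chi(s;z_1,\dots,z_N)=\det\Big(sI-A_0-\sum_iz_iA_i\Big).$$
Then $\chi(s_0;c_1,\dots,c_N)\ne0$ whenever $s_0\ge24/\bar\tau$ is real and each $c_i\in\mathbb C$ satisfies $c_i=1$ or $|c_i|\le1/2$.

**Proof:** Put $a_i=0$ if $c_i=1$, and otherwise put
$$a_i=\frac{1-2c_i+|c_i|^2}{s_0(1-|c_i|^2)}.$$
In the second case, $\operatorname{Re}a_i>0$ and $|a_i|\le3/s_0\le\bar\tau/8$. For $\lambda\in[0,1]$, let
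$$B_i^\lambda(s)=\frac{1-\lambda a_is}{1+\lambda\overline{a_i}s}.$$
These functions are analytic and bounded by one on $\operatorname{Re}s\ge0$. Also $B_i^0\equiv1$ and $B_i^1(s_0)=c_i$.

For each real $\nu\ne0$, there is $\tau_i\in[0,\bar\tau]$ with $B_i^\lambda(\mathrm i\nu)=e^{-\mathrm i\nu\tau_i}$. If $|\nu|\bar\tau\ge2\pi$, this holds because $|B_i^\lambda(\mathrm i\nu)|=1$. Otherwise $|\nu a_i|<1$. The phase lag $2\arg(1+\mathrm i\nu\lambda\overline{a_i})$ is then zero or has the sign of $\nu$, and its modulus is at most $2\arcsin|\nu a_i|\le|\nu|\bar\tau$.

Let $r=\dim\ker(A_0+\sum_iA_i)$. The polynomial $\chi$ vanishes to order at least $r$ at $(0;1,\dots,1)$. Hence
$$F_\lambda(s)=s^{-r}\chi(s;B_1^\lambda(s),\dots,B_N^\lambda(s))$$
is analytic on $\operatorname{Re}s\ge0$ and jointly continuous in $(\lambda,s)$. It has the following properties.

- It has no zero $\mathrm i\nu\ne0$. Such a zero would give a nonconstant periodic solution for admissible delays.
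- It has no zero with $|s|$ large, uniformly in $\lambda$, because $|B_i^\lambda|\le1$.
- It has no zero at the origin. Indeed, $F_\lambda(0)$ depends only on the first derivatives of the $B_i^\lambda$ at $0$. It therefore equals the coefficient of $s^r$ in the characteristic function for the admissible delays $\tau_i=2\lambda\operatorname{Re}a_i$. The order of the zero of that function at $0$ is the dimension of the space of polynomial solutions [21, Chapter 7]. By hypothesis these solutions are constant, so the order is exactly $r$.

By the argument principle, the number of zeros of $F_\lambda$ in $\operatorname{Re}s>0$ does not depend on $\lambda$. It is zero for $\lambda=0$, which is the undelayed system. Thus $F_1(s_0)\ne0$. ∎

**Theorem 2:** Let $n\ge2$, $N\ge2$, $\kappa\ge256$ and $0<\wp\le\bar\wp\le\infty$, with $\wp$ finite. Put $M=\min\{\bar\wp/\wp,N,\kappa\}$. Then the optimal time constant of fixed-gain averaging protocols satisfies
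$$\frac{1}{6144}\,\wp\sqrt{\kappa M}\ \le\ T^*\ \le\ 363\,\wp\sqrt{\kappa M}.$$

**Proof:** With continuous communication, the first two equations of (3.1) have the form (2.2). Use Tuning II if $M=\bar\wp/\wp$, and Tuning I otherwise. The upper bound is then (3.13) with all $\tau_i=\wp$.

For the lower bound, take any protocol with margin $\bar\wp$ and rate $\rho$ at delay $\wp$. It suffices to treat $n=2$, since additional coordinates with curvature $\omega$ decouple. Put
$$M_0=\max\Big\{1,\min\Big\{\frac{\bar\wp}{\wp},\frac N{24},\frac\kappa{256}\Big\}\Big\},\qquad m=\max\Big\{1,\Big\lfloor\frac N{24M_0}\Big\rfloor\Big\},\qquad s_1=\frac{24}{M_0\wp}.$$
Then $M/256\le M_0\le\min\{\bar\wp/\wp,\kappa/256\}$ and $2m\le N\le48mM_0$.

*Step 1: A family of costs.* Let
$$\Pi_\theta=\begin{pmatrix}\cos^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&\sin^2\theta\end{pmatrix},\qquad H_\theta=\omega I+(\ell-\omega)\Pi_\theta .$$
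For real $\theta$, this Hessian is admissible and $P(H_\theta)=P(\ell)\otimes\Pi_\theta+P(\omega)\otimes(I-\Pi_\theta)$. The same formula is used for complex $\theta$, where $\Pi_\theta$ is still an idempotent of rank one.

If agent $i$ has Hessian $H_{\theta_i}$, the homogeneous part of (2.2) has the form in Lemma 3. By the Schur complement formula,
$$\chi(s;z)=\chi_0(s)\det\Big(I-(K_0\otimes I)\operatorname{avg}_iz_i\big[K_\ell\otimes\Pi_{\theta_i}+K_\omega\otimes(I-\Pi_{\theta_i})\big]\Big).$$
Here $K_0(s),K_\ell(s),K_\omega(s)$ are the transfer matrices of the coordinator and of scalar agents with curvatures $\ell,\omega$. The open-loop characteristic polynomial $\chi_0$ does not depend on the angles. Since $\operatorname{tr}\Pi_\theta=1$, *the value of $\chi$ depends on the pairs $(\theta_i,z_i)$ only through the matrix $\sum_iz_i\Pi_{\theta_i}$.*

Now give $m$ agents the angle $\theta$, another $m$ agents the angle $-\theta$, and the others the angle $0$. Let all $z_i$ equal $z=e^{-s\wp}$, and call the resulting characteristic function $D(s,\theta)$. For this configuration,
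$$\sum_iz_i\Pi_{\theta_i}=z\operatorname{diag}(N-p,\ p),\qquad p=2m\sin^2\theta.\tag{3.15}$$
The function $D$ is a Laurent polynomial in $e^{2\mathrm i\theta}$ whose coefficients are entire in $s$. Write $D=s^r\tilde D$ with $\tilde D(0,\cdot)\not\equiv0$.

*Step 2: The margin implies $\tilde D(s,\theta)\ne0$ for real $s\ge s_1$ and $|\operatorname{Im}\theta|\le1$.* In this range, $0<z<1$ and $|p|\le2m\cosh^21\le5m$. By Lemma 3 with $\bar\tau=M_0\wp$, it suffices to write (3.15) as $\sum_ic_i\Pi_{\theta_i}$ with *real* angles and with $c_i=1$ or $|c_i|\le1/2$.

If $N\ge24$, then $1-z\ge24/(M_0+24)\ge0.96/M_0$ and $N\ge24mM_0$. Hence $N-\lfloor zN\rfloor\ge22m$, and there are enough agents for the following assignment.

| Number of agents | $\theta_i$ | $c_i$ |
|---|---|---|
| $\lfloor zN\rfloor$ | $0$ | $1$ |
| $12m$ | $0$ | $(zN-\lfloor zN\rfloor-zp)/(12m)$ |
| $10m$ | $\pi/2$ | $zp/(10m)$ |
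| all others | $0$ | $0$ |

If $N<24$, then $M_0=m=1$ and $z\le e^{-24}$. Take $(\theta_1,c_1)=(0,z(N-p))$, $(\theta_2,c_2)=(\pi/2,zp)$, and $(\theta_i,c_i)=(0,0)$ for the others.

*Step 3: The rate implies $\tilde D(s,\theta)\ne0$ for $\operatorname{Re}s>-\rho$ and real $\theta$.* A zero with $s\ne0$ would give an exponential solution that violates Definition 2(ii). Suppose that $\tilde D(0,\theta_0)=0$ for a real $\theta_0$. For real $\theta\ne\theta_0$ close to $\theta_0$, one has $\tilde D(0,\theta)\ne0$. Hurwitz's theorem then produces nonzero roots $s$ arbitrarily close to $0$, which has just been excluded.

*Step 4: Exactness forces a zero at a small imaginary angle.* Take $b_i=(0,1)^T$ for all $i$. By (3.15), the second coordinate of $x^*$ is $1/\Lambda(\theta)$, where
$$\Lambda(\theta)=\omega+(\ell-\omega)\frac{2m}N\sin^2\theta .$$
By Cramer's rule, the second coordinate of the output from rest has Laplace transform $J(s,\theta)/(sD(s,\theta))$, with $J$ entire in both variables. The final value theorem gives $\Lambda J/D\to1$ as $s\downarrow0$, for every real $\theta$.

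By the identity theorem, $J=s^r\tilde J$ with $\tilde J$ entire, and $\tilde D(0,\theta)=\Lambda(\theta)\tilde J(0,\theta)$ for all complex $\theta$. Consequently
$$\tilde D(0,\mathrm i\theta_*)=0,\qquad\text{where}\quad 0<\theta_*\le\sinh\theta_*=\sqrt{\frac N{2m(\kappa-1)}}\le\sqrt{\frac{24M_0}{\kappa-1}}.\tag{3.16}$$

*Step 5: Comparison.* Multiply $\tilde D$ by a power of $\zeta=e^{2\mathrm i\theta}$ to obtain a polynomial in $\zeta$. By Step 3, it has no zero on $|\zeta|=1$ for $s$ in the half-plane $\Omega=\{\operatorname{Re}s>-\rho\}$. Its zeros in $|\zeta|<1$ are therefore constant in number. Their power sums are contour integrals over $|\zeta|=1$, so they are holomorphic in $s$. Hence these zeros are the eigenvalues of a holomorphic companion matrix.

Let $\Phi(s)$ be the logarithm of their largest modulus. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [22, Section 6.4]. Thus $\Phi$ is subharmonic and negative on $\Omega$. Step 2 gives $\Phi\le-2$ on the ray $[s_1,\infty)$, and (3.16) gives $\Phi(0)\ge-2\theta_*$.

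The function
$$-\frac4\pi\operatorname{Re}\arcsin\frac{s+\rho}{s_1+\rho}$$
is bounded and harmonic on $\Omega\setminus[s_1,\infty)$. It tends to $0$ on $\partial\Omega$ and to $-2$ on the ray. The maximum principle for subharmonic functions that are bounded above permits one exceptional boundary point, here $\infty$ [22, Section 3.6]. Hence this function dominates $\Phi$. Evaluating at $s=0$ gives
$$\frac\rho{s_1+\rho}\le\frac\pi2\theta_*\le8\sqrt{\frac{M_0}\kappa}\le\frac12 .$$
Therefore
$$\rho\le16s_1\sqrt{\frac{M_0}{\kappa}}=\frac{384}{\wp\sqrt{\kappa M_0}}\le\frac{6144}{\wp\sqrt{\kappa M}}.$$
∎

**Remark 4:** Some restriction on the protocols is necessary in Theorem 2. A coordinator that waits for all replies before each Nesterov step has time constant $O(\tau_{\max}\sqrt\kappa)$. This is better than (3.13) when the delays are equal, but it is worse by a factor of order up to $\sqrt N$ when they are not. In fact, if $\wp$ bounds only the *mean* delay, the expression in Theorem 2 limits all methods of span type. The following statement is a direct adaptation of the chain construction in [20, 23].

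**Proposition 1:** Let $N\ge2$, $\kappa\ge2$, $0<\wp\le\bar\wp$ and $M=\min\{\bar\wp/\wp,N,\kappa\}$. There are delays with $\tau_{\rm avg}\le\wp$ and $\tau_{\max}\le\bar\wp$, and costs on the space of square-summable sequences satisfying Assumption 2, with the following property. Suppose that all nodes start from zero and form only linear combinations of the vectors they hold and of their own gradients at those vectors. Then every vector $x(t)$ held by the coordinator at time $t$ satisfies
$$|x(t)-x^*|\ge\exp\Big(-8-\frac{8t}{\wp\sqrt{\kappa M}}\Big)|x^*|.$$

**Proof:** Let $\lfloor N/\max\{M,2\}\rfloor$ slow agents have delay $M\wp$, and let the others have delay $0$. The fraction $q$ of slow agents satisfies $1/(4M)\le q\le\min\{1/M,1/2\}$.

Write $x^1,x^2,\dots$ for the coordinates and put $x^0=1$. Every cost contains the term $\frac\omega2|x|^2$. Slow agents add $\frac{\ell-\omega}4\sum_{j\text{ even}}(x^j-x^{j+1})^2$. The others add $\frac q{1-q}$ times the same expression with $j$ odd. The minimizer has coordinates $e^{-\gamma j}$, where $4\sinh^2(\gamma/2)=2/(q(\kappa-1))$. Hence $\gamma\le4\sqrt{M/\kappa}\le4$.

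Each new odd coordinate after the first requires a round trip to a slow agent. Thus $x(t)$ is supported on the first $2+2t/(M\wp)$ coordinates. The tail of $x^*$ gives the bound. ∎

The proof of Theorem 1 does not depend on the dimension. So when $\min\{\bar\wp/\wp,N\}\le\kappa$, protocol (3.1) matches the exponent of Proposition 1 up to a constant factor.

## 4. A numerical example

This example shows that $k$ cannot be left at its classical value. All numbers are computed from the characteristic equation.

Take six agents with scalar costs $f_1(x)=(x-1)^2/2$ and $f_i(x)=(x-i)^2/7200$ for $i=2,\dots,6$. Then $\kappa=3600$ and $x^*=3620/3605$. Let agent 1 have delay $\tau$, and let the others have none. Use (3.1) with continuous communication, $\varepsilon=\alpha=1$, and $k$ free. With $z=e^{-s\tau}$, the characteristic equation is
$$(1-z+6\wp s+6\eta)^2+(1-\mu)z\,(1-z+6\wp s+6/k)=0 .$$
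If $\tau/\wp\to\infty$ while $s\tau$ stays bounded, the terms $6\wp s$ vanish and a quadratic equation in $z$ remains. By Hurwitz's theorem, a root with $0<|z|<1$ gives an unstable mode for all large $\tau$.

| $k$ | $6\eta$ | Root of smallest modulus |
|---|---|---|
| $1$ | $0.1000$ | $-0.252$ |
| $2$ | $0.0707$ | $-0.617$ |
| $6$ | $0.0408$ | $13.8$ |

With the classical scaling $k=1$, the unstable mode grows by a factor close to $4$ per round trip. The choice $k=2$ is also unstable. The choice $k=6$ is Tuning I. By Theorem 1, it converges for every set of six constant delays, with time constant at most $1176(\wp+\tau_{\rm avg})$.

## 5. Conclusions

For fixed-gain averaging protocols with constant delays, and under the hypotheses of Theorem 2, a delay margin $\bar\wp$ multiplies the accelerated time constant $\wp\sqrt\kappa$ by a factor of exact order $\sqrt{\min\{\bar\wp/\wp,N,\kappa\}}$. An event-triggered protocol attains this order for all smooth strongly convex costs, with a uniform positive inter-event time. The constants and the trigger parameter $\sigma$ have not been optimized. The convergence theorem does not cover time-varying delays or leaderless protocols on sparse graphs, and the corresponding trade-offs are not determined here.

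## Use of AI tools declaration

This article was produced by an AI system.
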